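# Design Conditions for the Recovery of Functional Sparsity by the Group Bridge in Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a linear model of fixed dimension, the bridge penalty selects variables consistently under every nonsingular design. We show that this is false for the overlapping group bridge used to find the zero regions of varying coefficients. We assume Gaussian errors, a fixed number of bounded covariates, at least of order $N^{1/5}$ knots, and smooth coefficient functions, no two of which switch on or off at the same time. An explicit design index is attached to each switch. If it exceeds one at an interior switch, then, with probability tending to one, every accurate global minimizer on the whole penalty path selects an inactive covariate there. If a companion index is below one at all switches, suitably tuned global minimizers are sparsistent. When all switches are interior and the inactive covariates are partially uncorrelated, the two results meet at an explicit critical value of the bridge exponent. For splines of degree at most three and power-law onsets, we also reduce the estimator near a switch to a pointwise bridge problem. The suitably tuned reweighted LASSO algorithm, started at least squares, is sparsistent without either index condition.

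**Key words and phrases:** Functional sparsity, group bridge, irrepresentable condition, longitudinal data, selection consistency.

## 1. Introduction

We consider the recovery of zero regions in the varying coefficient model for longitudinal data,

$$y(t)=x^T(t)\beta(t)+\epsilon(t),\qquad t\in[0,1],\tag{1.1}$$

where $\beta=(\beta_1,\dots,\beta_p)^T$. In the terminology of Wang and Kai (2015), a coefficient is *globally sparse* if it vanishes identically, and *locally sparse* if it vanishes only on some intervals. Tu, Park and Wang (2020) estimate both kinds of sparsity by applying the group bridge penalty of Huang et al. (2009) to overlapping blocks of B-spline coefficients. They suggest fixing the bridge exponent at $\gamma=1/2$ and tuning the penalty level $\lambda$.

One reason to use a concave penalty is that the LASSO needs the irrepresentable condition on the design (Zhao and Yu (2006)). In fixed dimension the bridge does not (Knight and Fu (2000); Huang, Horowitz and Ma (2008)). This advantage rests on the nonzero coefficients being far above the selection threshold. A continuous function that leaves zero, however, passes through every small value. We ask what the estimator does during that passage, and whether functional sparsity needs a design condition after all.

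Locally sparse estimators have been developed for functional linear models (Zhou, Wang and Wang (2013); Lin et al. (2017)), function-on-scalar regression (Wang et al. (2023)), asynchronous data (Zhong, Zhang and Zhang (2022)) and mixed models (Fontaine et al. (2026)). The selection results known to us are sufficient conditions, which restrict the tuning or the speed at which a coefficient leaves zero. For example, Wang et al. (2023) require $|\beta_i|^{-2(1-\gamma)}$ to be integrable on the support of $\beta_i$, and only bound the eigenvalues of the design. We know of no necessary design condition. Closest in spirit is the observation of Leeb and Pötscher (2008) that sparse estimators behave badly along parameters drifting to zero. Here a single fixed function contains the whole drift.

We find that an inactive covariate can take over the effect of a covariate that is just becoming active. Local sparsity in one coefficient then destroys the recovery of global sparsity in another, and no choice of $\lambda$ repairs this. For Gaussian errors and non-simultaneous switches, we give one condition for this failure and one for sparsistency. They match when the inactive covariates are partially uncorrelated. The failure concerns the global minimizer, which defines the estimator. The usual algorithm, suitably started and tuned, avoids it.

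Section 2 defines the estimator and the design indices. Section 3 states the results, and Section 4 works through three designs. The proofs are in the Supplementary Material at the end.

## 2. Methodology

### 2.1. The penalized spline estimator

Subject $k=1,\dots,n$ is observed at $n_k$ times, and $N=\sum_kn_k$. Divide $[0,1]$ into $K$ equal knot intervals. Let $B_1,\dots,B_{K+d}$ be the B-splines of degree $d\ge1$ with boundary knots of multiplicity $m=d+1$.

On the $g$th interval, the spline $\sum_l\alpha_{il}B_l$ depends only on the *window* of indices $g,\dots,g+d$. Put

$$M_g(\alpha_i)=\frac1m\sum_{l=g}^{g+d}|\alpha_{il}|,\qquad P(\alpha)=\sum_i\sum_gM_g(\alpha_i)^\gamma,\qquad 0<\gamma<1 .$$

Let $U$ be the spline design matrix. The penalized least squares estimator (PLSE) $\hat\beta$ of Tu, Park and Wang (2020) has coefficients $\hat\alpha$ that globally minimize $\|y-U\alpha\|_2^2+\lambda m^\gamma P(\alpha)$. Equivalently, $\hat\alpha$ minimizes

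$$(\alpha-\tilde\alpha)^TH(\alpha-\tilde\alpha)+\tau^{2-\gamma}P(\alpha),\qquad H=\frac KNU^TU,\quad \tau^{2-\gamma}=\frac{\lambda m^\gamma K}{N},\tag{2.1}$$

where $\tilde\alpha$ is the least squares estimator. The number $\tau$ is the scale of the selection threshold. Our statements hold for every minimizer.

Their algorithm repeatedly replaces the penalty in (2.1) by $\sum\omega_{il}|\alpha_{il}|$, where

$$\omega_{il}=\frac\gamma m\,\tau^{2-\gamma}\sum_{g:\,g\le l\le g+d}M_g\big(\alpha_i^{(q-1)}\big)^{\gamma-1},\tag{2.2}$$

and calls the solution $\alpha^{(q)}$. A zero window receives infinite weight and stays zero. We take $\alpha^{(0)}=\tilde\alpha$.

We call an estimator *sparsistent* if, with probability tending to one, its $j$th component vanishes on every interval of positive length on which $\beta_j$ vanishes, for all $j$.

### 2.2. Switch points and design indices

A point $a$ is a *switch point* of $\beta_i$ if $\beta_i(a)=\beta_i'(a)=0$ and $\beta_i$ is not identically zero near $a$. Every endpoint in $(0,1)$ of a maximal zero interval is a switch point. At such a point, let

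$$S=\{j:\beta_j(a)\ne0\},\qquad I=\{j:\beta_j\equiv0\text{ near }a\},\qquad T=\{i\}\cup I .$$

Let $\Sigma(t)=f(t)E\{x(t)x^T(t)\}$, where $f$ is the density of the observation times. Partialling out the active covariates at time $a$ gives

$$\Gamma=\Sigma_{TT}-\Sigma_{TS}\Sigma_{SS}^{-1}\Sigma_{ST}.\tag{2.3}$$

The first index is

$$\eta(a)=\max_{0\ne w\in\mathbb R^I}\frac{|\Gamma_{iI}w|^{2-\gamma}}{\Gamma_{ii}\,(w^T\Gamma_{II}w)^{1-\gamma}\sum_j|w_j|^\gamma}.\tag{2.4}$$

At $\gamma=1$ it becomes $\max_{j\in I}|\Gamma_{ij}|/\Gamma_{ii}$, the irrepresentable quantity for one relevant covariate.

For the second index, join $j,k\in I$ when $\Gamma_{jk}\neq\Gamma_{ji}\Gamma_{ik}/\Gamma_{ii}$, that is, when they are partially correlated given $x_i$ and $x_S$. Call the connected components *classes*. For a class $J$, put

$$\theta_J=\max_{j\in J}\frac{|\Gamma_{ij}|}{\Gamma_{ii}},\qquad R_J^2=\frac{\Gamma_{iJ}\Gamma_{JJ}^{-1}\Gamma_{Ji}}{\Gamma_{ii}}<1,$$

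and define

$$\bar\eta(a)=\max_J\ \theta_J^{\gamma}R_J^{2-2\gamma}.\tag{2.5}$$

Both indices are zero if $I$ is empty. If every class is a singleton, taking coordinate vectors in (2.4) shows that $\eta(a)\ge\bar\eta(a)$.

## 3. Large-Sample Properties

We let $n\to\infty$ with $p,d,\gamma$ fixed, and use the following assumptions.

**(A1)** Subjects are independent, and the $n_k$ are nonrandom and bounded. The times are i.i.d. with bounded density $f$. The covariate processes are i.i.d., uniformly bounded and independent of the times. The matrix $\Sigma(t)$ is continuous and positive definite on $[0,1]$.

**(A2)** Given the design, the error vectors of the subjects are independent and centered Gaussian, with covariance eigenvalues bounded away from zero and infinity.

**(A3)** Each $\beta_i$ has a Lipschitz derivative.

**(A4)** $K$ is nonrandom, and $cN^{1/5}\le K\le N^{1-c}$ for some $c>0$.

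**(A5)** At a switch point of $\beta_i$, every other coefficient either is nonzero or vanishes in a neighborhood.

Write $\delta_N=(K\log N/N)^{1/2}$.

**Theorem 1 (False selection).** *Assume (A1)–(A5), and let $\eta(a)>1$ at a switch point $a\in(0,1)$. For every neighborhood $O$ of $a$, there is $c>0$ such that the following holds with probability tending to one. For all $\lambda>0$, every PLSE with $\|\hat\beta-\beta\|_2\le c$ has $\hat\beta_j\not\equiv0$ on $O$ for some $j\in I$.*

The statement is simultaneous in $\lambda$, so it covers EBIC, cross-validation and oracle choices of $\lambda$.

**Theorem 2 (Sparsistency).** *Assume (A1)–(A5), and let $\bar\eta(a)<1$ at every switch point. If $\tau/\delta_N\to\infty$ and $K\tau\to0$, then the PLSE is sparsistent and $\|\hat\beta-\beta\|_\infty=O_p(\tau)$.*

Nothing is assumed about the number of zero intervals or the speed at which a coefficient leaves zero. By (A1), $\theta_J$ is bounded and $R_J$ is bounded away from one. Hence the index condition holds for every design once $\gamma$ is small enough.

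**Corollary 1 (Critical exponent).** *Assume (A1)–(A5) and $K\asymp N^{1/5}$. Suppose that all switch points lie in $(0,1)$ and all classes are singletons. Let*

$$\gamma^*=\inf\frac{\log R_J^{-2}}{\log(\theta_JR_J^{-2})},$$

*where the infimum is over switch points and classes with $\theta_J>1$, and $\gamma^*=1$ if there are none. If $\gamma<\gamma^*$, the PLSE with $\tau=N^{-2/5}\log N$ is consistent and sparsistent. If $\gamma>\gamma^*$, no choice of $\lambda$, data-driven or not, makes it both.*

Next we describe the estimator beside a switch. Let $e_i$ be the $i$th coordinate vector. For $\mu\in\mathbb R$, define the pointwise bridge criterion and the scalar bridge threshold,

$$W_\mu(v)=(v-\mu e_i)^T\Gamma(v-\mu e_i)+\sum_{j\in T}|v_j|^\gamma,\qquad \mu^*=\frac{2-\gamma}{2-2\gamma}\Big(\frac{1-\gamma}{\Gamma_{ii}}\Big)^{1/(2-\gamma)}.$$

Fix a sufficiently small closed interval $O$ centered at $a$. Let FP be the measure of the set of $t\in O$ at which $\hat\beta_j(t)\ne0=\beta_j(t)$ for some $j$. Let FN be the measure of the set of $t\in O$ at which $\hat\beta_i(t)=0\ne\beta_i(t)$.

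**Theorem 3 (Boundary layer).** *Assume (A1)–(A5), $d\le3$, $\tau\to0$ and $\tau/\delta_N\to\infty$. Suppose that $\beta_i$ vanishes just to the left of $a\in(0,1)$, and that $\beta_i(a+h)/h^\kappa\to b_0\ne0$ as $h\downarrow0$, where $\kappa\ge2$.*

*(a) If $h>0$ and $W_{b_0h^\kappa}$ has a unique minimizer $v$, then $\hat\beta_T(a+h\tau^{1/\kappa})/\tau\to v$ in probability. The two vectors have the same zero entries with probability tending to one.*

*(b) If $\eta(a)\le1$, then $\mathrm{FP}=o_p(\tau^{1/\kappa})$ and $\mathrm{FN}=(\mu^*\tau/|b_0|)^{1/\kappa}\{1+o_p(1)\}$.*

*(c) If $\eta(a)>1$, then $\mathrm{FP}/\tau^{1/\kappa}$ lies between two positive constants with probability tending to one.*

Thus, up to cubic splines, the overlapping groups act at leading order as a pointwise bridge penalty. At that order, $\eta=1$ is the exact dividing line whatever the correlations. We do not decide whether exact sparsistency holds when $\eta\le1\le\bar\eta$.

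**Theorem 4 (The algorithm).** *Assume (A1)–(A4), $\tau\to0$ and $\tau/\delta_N\to\infty$. Then the iterates $\alpha^{(q)}$, $q\ge1$, and their limit points are simultaneously sparsistent. Each fixed iterate has uniform error $O_p(\tau)$. If the hypotheses of Theorem 1 also hold, then, with probability tending to one, none of these iterates or limit points minimizes (2.1).*

The positive part is a functional version of the one-step principle of Zou and Li (2008) and Fan, Xue and Zou (2014), without a minimal signal condition. The last part shows that solving the optimization problem exactly can make selection worse.

**Theorem 5 (Rate).** *Let $K\asymp N^{1/5}$ and $\tau=N^{-2/5}\log N$. Suppose there are a finite set $F$ and $c,\nu>0$ such that each $\beta_i$ satisfies $|\beta_i(t)|\ge c\,\mathrm{dist}(t,F)^\nu$ outside the interior of its zero set. Then the PLSE under the hypotheses of Theorem 2, and each fixed iterate under (A1)–(A4), have $L_2$ error $O_p(N^{-2/5})$.*

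Theorem 1 does not contradict the sparsistency theorem of Tu, Park and Wang (2020), because their tuning conditions (S1) and (S2) cannot both hold in this setting. Suppose that $\beta_i\not\equiv0$ has a zero interval. Then some knot interval on which $\max|\beta_i|$ exceeds their cutoff $C_iK^{-2}$ adjoins one on which it does not. By (A3), the coefficient block of their spline approximant on the former interval is $O(K^{-2})$. Hence (S1) forces $\lambda=O(n^{1/2}K^{-2(1-\gamma)})$, whereas (S2) requires $\lambda\gg K^{1-\gamma}n^{\gamma/2}$. Together these imply $K=o(n^{1/6})$. Theorems 2 and 5 give the sparsistency and the rate they sought at $K\asymp n^{1/5}$.

## 4. Illustrative Designs

The following calculations are analytic. In Scenarios 1 and 3 the times are uniform, and the covariates are centered with unit variances.

### Scenario 1: Effect of the exponent

Let $\beta_1(t)=(t-1/2)_+^2$, $\beta_2\equiv0$ and $\beta_3\equiv1$, with $\Sigma_{12}=0.36$, $\Sigma_{13}=0.9$ and $\Sigma_{23}=0$. Then $\Gamma_{11}=0.19$, $\Gamma_{12}=0.36$ and $\Gamma_{22}=1$, so

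$$\eta=\bar\eta=0.36^{2-\gamma}/0.19,\qquad \gamma^*\approx0.374 .$$

A suitably tuned PLSE removes $x_2$ when $\gamma=0.35$. When $\gamma=0.5$, every consistent PLSE retains it with probability tending to one. If $\beta_1$ were bounded away from zero, Theorem 2 would apply for every $\gamma$.

### Scenario 2: Many irrelevant covariates

In the simulations of Tu, Park and Wang (2020), the intercept is active and $x_2,\dots,x_5$ are uncorrelated. Each further covariate loads $3/20$ on each of them. Thus $\theta_J\le0.15$, and $\bar\eta<1$ for all $\gamma$ and $p$. This agrees with the stable selection they report as $p$ grows.

### Scenario 3: Simultaneous switching

Let $\beta_1=\beta_2=(t-1/2)_+^2$ and $\beta_3\equiv0$, with $\Sigma_{12}=0$ and $\Sigma_{13}=\Sigma_{23}=0.6$. Here (A5) fails. Under (A1)–(A4), the conclusion of Theorem 1 holds with $I=\{3\}$ for *every* $\gamma\in(0,1)$, as shown in Section S4. Without (A5), therefore, a small exponent need not restore sparsistency.

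## Supplementary Material

### S1. Preliminary bounds

Constants $c,C>0$ may change from line to line. We use the following standard facts (de Boor (2001)). B-splines form a nonnegative, locally linearly independent partition of unity. The banded matrix $G_{ll'}=K\int B_lB_{l'}$ has eigenvalues in $[c,C]$. The Greville sites $\xi_l$ have spacings between $1/(dK)$ and $1/K$, and $B_l(\xi_l)>0$. Under (A3), the spline with coefficients $\alpha^*_{il}=\beta_i(\xi_l)$ is uniformly within $CK^{-2}$ of $\beta_i$.

By (A4), $K^{-2}=o(\delta_N)$. By (A3) and the mean value theorem,

$$|\beta_i|=O(h)\text{ on an interval of length}\asymp\sqrt h\text{ containing }t\quad\Longrightarrow\quad\beta_i'(t)=O(\sqrt h).\tag{S.1}$$

**Lemma 1.** *There are events $\Omega_N$, with probability tending to one, on which the following hold uniformly.*

*(a) The eigenvalues of $H$ lie in $[c,C]$, and its $p\times p$ blocks satisfy $\max_{l,l'}\|H_{ll'}-G_{ll'}\Sigma(\xi_l)\|\to0$.*

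*(b) If $z_{il}(Hz)_{il}\le\varrho|z_{il}|$ for all $i,l$, where $\varrho\geq0$, then $\|z\|_\infty\le C\varrho$.*

*(c) $\|\tilde\alpha-\alpha^*\|_\infty\le C\delta_N$.*

*Moreover, for designs in a set of probability tending to one, $\tilde\alpha-\alpha^*$ is conditionally Gaussian, with mean entries $O(K^{-2})$ and covariance eigenvalues of exact order $K/N$.*

*Proof.* Each entry of $H$ is a sum of independent subject terms. These are bounded by $CK/N$ and have total variance at most $CK/N$. By Bernstein's inequality, all entries are within $C\delta_N$ of their means with probability tending to one. Bandedness, the stability of B-splines and the continuity of $\Sigma$ give (a). In the same way, $(K/N)\sum_tB_l(t)\le C$ for all $l$, where the sum is over the observation times.

For (b) we use the exponential weights of Combes and Thomas (1973). Fix $l_0$, and let $D$ be diagonal with entries $e^{-\varepsilon|l-l_0|}$. Bandedness gives $\|DHD^{-1}-H\|\le C\varepsilon$. For a small fixed $\varepsilon$,

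$$c\|Dz\|_2^2\le(Dz)^TDHz\le\varrho\sum_{i,l}e^{-2\varepsilon|l-l_0|}|z_{il}|\le C\varrho\|Dz\|_2 .$$

Hence $|z_{il_0}|\le C\varrho$.

The conditional mean of $H(\tilde\alpha-\alpha^*)$ has entries $O(K^{-2})$. By (b), so does that of $\tilde\alpha-\alpha^*$. By (A2), the conditional covariance lies between two constant multiples of $(K/N)H^{-1}$. A Gaussian union bound gives (c). ∎

**Lemma 2.** *On $\Omega_N$, for every $\tau>0$ and every minimizer of (2.1), the vector $r=H(\hat\alpha-\tilde\alpha)$ satisfies $\|r\|_\infty+\|\hat\alpha-\tilde\alpha\|_\infty\le C\tau$. Each $M_g(\hat\alpha_i)$ is either zero or at least $c\tau$.*

*Proof.* Moving one coordinate by $\pm\tau$ raises $P$ by at most $C\tau^\gamma$. Minimality gives $2\tau|r_{il}|\le C\tau^2$, and Lemma 1(b) applies.

Now set a window with mean $M>0$ to zero. The quadratic term rises by at most $C\tau M+CM^2$, and the penalty term falls by at least $\tau^{2-\gamma}M^\gamma$. Hence $M\ge c\tau$. ∎

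This gap is the window version of the lower bound of Chen, Xu and Ye (2010).

### S2. Local limits

We magnify the minimizer around a point, as is customary for free boundary problems such as that of Alt and Phillips (1986). Consider $\mathbb R^T$-valued sequences indexed by $\mathbb Z$, or by a half-line if the point stays within boundedly many knots of $0$ or $1$. Let $G$ be the corresponding limit of the Gram matrix. On $\mathbb Z$ it is Toeplitz, with row sums one. Put

$$Q(u,w)=\sum_{l,l'}G_{ll'}u_l^T\Gamma w_{l'},\qquad Q(w)=Q(w,w).$$

For a target sequence $\boldsymbol\mu$, write formally $\mathcal E(u)=Q(u-\boldsymbol\mu)+P(u)$. If $\phi$ has finite support, then $\mathcal E(u+\phi)-\mathcal E(u)$ is a finite sum.

We call $u$ a *ground state* if all these increments are nonnegative, $u-\boldsymbol\mu$ is bounded, and the nonzero window means of $u$ are bounded away from zero.

**Lemma 3.** *Take a sequence of outcomes in $\Omega_N$, thresholds with $\tau\to0$ and $K^2\tau\to\infty$, and points $t_N\to a$. Let $t_N$ lie in knot interval $l_N$. Suppose that $\tilde\alpha_{j,l_N+l}-\alpha^*_{j,l_N+l}=o(\tau)$ for all fixed $j,l$. Put*

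$$A_j=\beta_j(t_N)/\tau,\qquad A_j'=\beta_j'(t_N)/(K\tau).$$

*Along a subsequence, $(A_j,A_j')$ converges for $j$ in some set $T$ and diverges in norm for $j$ in its complement $S$. Along a further subsequence, $\hat\alpha_{T,l_N+l}/\tau$ converges for each $l$ to a ground state $u$, with $\Gamma$ given by (2.3).*

*If $A_j'\to0$ for some $j\in T$, the $j$th target is the constant $\lim A_j$. A window of $u$ is zero if and only if the corresponding window of $\hat\alpha$ is eventually zero.*

*Proof.* By Taylor's formula,

$$\tilde\alpha_{j,l_N+l}/\tau=A_j+A_j'K(\xi_{l_N+l}-t_N)+o(1).$$

Along a subsequence this converges for $j\in T$, which defines the target. By Lemma 2, we may also assume that $(\hat\alpha-\tilde\alpha)/\tau$ converges at each shifted index, to a bounded limit. Every window contains two sites at least $1/(dK)$ apart. Therefore, for $j\in S$, every shifted window mean of $\hat\alpha_j/\tau$ tends to infinity.

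Given a finitely supported $\phi_T$, put $\phi_S=-\Sigma_{SS}^{-1}\Sigma_{ST}\phi_T$ at each index, where $\Sigma=\Sigma(a)$. Then $(\Sigma\phi)_S=0$ and $(\Sigma\phi)_T=\Gamma\phi_T$. Perturb $\hat\alpha$ by the shifted sequence $\tau\phi$, and divide the nonnegative increment of (2.1) by $\tau^2$.

By Lemma 1(a), the quadratic increment tends to $2Q(u-\boldsymbol\mu,\phi_T)+Q(\phi_T)$. The penalty increment on $T$ converges by continuity. The penalty increment on $S$ tends to zero, because the derivative of $M^\gamma$ vanishes at infinity. The assertions about windows follow from the gap in Lemma 2. ∎

### S3. Ground states

We use the following truncation principle. Let $u'$ consist of some bounded components of a ground state $u$, and let $w$ be its restriction to $|l|\le L$. Write $b_L$ for any quantity that is bounded in $L$, and that vanishes for large $L$ when $u'$ has finite support.

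Only indices near $\pm L$ couple $w$ with $u'-w$. Hence all bilinear terms between them are of type $b_L$, and $P(u)-P(u-w)=P(w)+b_L$. If $u'$ has infinite support, the gap implies $P(w)\to\infty$. It follows that

$$P(w)\le b_L\text{ for all }L\quad\Longrightarrow\quad u'=0.\tag{S.2}$$

**Lemma 4.** *(a) A ground state with zero target is zero.*

*(b) Let $T=\{i\}\cup I$, with zero target on $I$. If $\bar\eta<1$, every ground state has $u_I=0$.*

*(c) If $\eta>1$, there are $0<\mu_1<\mu_2$ such that no ground state on $\mathbb Z$ with constant target $\mu e_i$, $\mu_1\le|\mu|\le\mu_2$, has $u_I=0$.*

*Proof.* (a) For a bounded target, take $u'=u$. Then

$$0\ge\mathcal E(u)-\mathcal E(u-w)=Q(w)+P(w)-2Q(\boldsymbol\mu,w)+b_L.\tag{S.3}$$

If $\boldsymbol\mu=0$, then (S.2) applies.

(b) We transfer the work done by a class $J$ to covariate $i$, and then amplify it. Take $u'=u_J$, and put

$$u^0=u-w,\qquad s_l=\Gamma_{iJ}w_l/\Gamma_{ii},\qquad \Lambda=Q(\boldsymbol\mu-u^0,se_i).$$

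By the definition of the classes, $\Gamma(w_l-s_le_i)$ has zero entries outside $J$. Since $(u^0-\boldsymbol\mu)_J=u'-w$, we obtain

$$\Delta:=\mathcal E(u)-\mathcal E(u^0)=Q(w)+P(w)-2\Lambda+b_L\le0 .$$

If $R_J=0$, then $\Lambda=0$ and (S.2) applies.

Otherwise, put $\rho=R_J^{-2}>1$. Since $G$ is positive semidefinite and $\Gamma_{Ji}\Gamma_{iJ}/\Gamma_{ii}\preceq R_J^2\Gamma_{JJ}$, we have $Q(se_i)\le R_J^2Q(w)$. Subadditivity of $M\mapsto M^\gamma$ gives $P(s)\le\theta_J^\gamma P(w)$ and $P(u^0+\rho se_i)-P(u^0)\le\rho^\gamma P(s)$. Because $u$ is a ground state,

$$\begin{aligned}\Delta&\le\mathcal E(u^0+\rho se_i)-\mathcal E(u^0)\\&\le\rho^2Q(se_i)+\rho^\gamma P(s)-2\rho\Lambda\\&\le\rho\{Q(w)+\bar\eta P(w)-2\Lambda\}\\&=\rho\{\Delta-b_L-(1-\bar\eta)P(w)\}.\end{aligned}$$

As $(\rho-1)\Delta\le0$, this yields $(1-\bar\eta)P(w)\le-b_L$. By (S.2), $u_J=0$.

(c) For $v\in\mathbb R^T$ with $e_i^T\Gamma v\neq0$, define the entry level

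$$\mu(v)=\inf_\phi\frac{Q(\phi v)+P(\phi v)}{2|e_i^T\Gamma v|\,|\sum_l\phi_l|},$$

where $\phi$ ranges over finitely supported scalar sequences with nonzero sum. Put $A=v^T\Gamma v$ and $\Pi=\sum_j|v_j|^\gamma$. Rescaling $\phi$ by $(\Pi/A)^{1/(2-\gamma)}$ gives

$$\mu(v)=c_0\frac{(A^{1-\gamma}\Pi)^{1/(2-\gamma)}}{|e_i^T\Gamma v|},\qquad c_0=\inf_\phi\frac{\phi^TG\phi+P(\phi)}{2|\sum_l\phi_l|}.\tag{S.4}$$

Here $c_0>0$, because its numerator is at least $c\sum_l(\phi_l^2+|\phi_l|^\gamma)\ge c\sum_l|\phi_l|$.

If $v$ attains the maximum in (2.4), then $\{\mu(e_i)/\mu(v)\}^{2-\gamma}=\eta>1$. Choose $\mu(v)<\mu_1<\mu_2<\mu(e_i)$, and suppose that $u_I=0$. In (S.3) we then have

$$2|Q(\boldsymbol\mu,w)|\le\frac{\mu_2}{\mu(e_i)}\{Q(w)+P(w)\},$$

so $u=0$ by (S.2). But $|\mu|>\mu(v)$, so some perturbation $\pm\phi v$ lowers the energy of the zero sequence. This is a contradiction. ∎

**Lemma 5.** *Let $d\le3$, and let $W_\mu$ have a unique minimizer $v$. Then every ground state on $\mathbb Z$ with constant target $\mu e_i$ is identically $v$.*

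*Proof.* Put $\chi=\sin^2(\omega/2)$. Let $\hat G(\omega)$ be the Fourier symbol of $G$. Let $\hat F(\omega)=\sin^2(m\omega/2)/(m^2\chi)$ be the squared modulus of the symbol of the window average. The Gram entries at lags $0,1,\dots,d$ give the following.

| $d$ | Gram entries | $\hat F$ | $\hat G-\hat F$ |
|---|---|---|---|
| 1 | $(4,1)/6$ | $1-\chi$ | $\chi/3$ |
| 2 | $(66,26,1)/120$ | $(1-4\chi/3)^2$ | $\chi(75-74\chi)/45$ |
| 3 | $(2416,1191,120,1)/5040$ | $(1-\chi)(1-2\chi)^2$ | $\chi(1155-2394\chi+1256\chi^2)/315$ |

The last quadratic has negative discriminant, so $\hat G-\hat F\ge c\chi$ in all three cases.

Let $z$ have finite support and signed window averages $\bar z_g$. Parseval's identity gives

$$Q(z)\ge\sum_g\bar z_g^T\Gamma\bar z_g+c\sum_l|z_{l+1}-z_l|^2.$$

Also, $\sum_lz_l=\sum_g\bar z_g$ and $M_g(v_j+z_j)\ge|v_j+\bar z_{jg}|$. Therefore

$$\mathcal E(v+z)-\mathcal E(v)\ge\sum_g\{W_\mu(v+\bar z_g)-W_\mu(v)\}+c\sum_l|z_{l+1}-z_l|^2,\tag{S.5}$$

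and every term on the right is nonnegative.

Now let $z$ be the restriction of $u-v$ to $|l|\le L$. The left side of (S.5) differs from $\mathcal E(u)-\mathcal E(u-z)\le0$ only through indices near $\pm L$. This difference is bounded, so

$$\sum_g\{W_\mu(\bar u_g)-W_\mu(v)\}+\sum_l|u_{l+1}-u_l|^2<\infty .$$

By uniqueness of $v$, it follows that $u_l\to v$ as $|l|\to\infty$. The difference therefore tends to zero as $L\to\infty$. Both sums then vanish, and $u\equiv v$. ∎

Some restriction on the degree is needed. For $d=4$ the symbol inequality fails, since $\hat G(\pi)=62/2835<1/25$. For $d=6$, $\gamma=1/2$ and $\Gamma=1$, the lemma itself fails for $\mu$ slightly above $\mu^*$. Indeed, take the nonzero constant minimizer at $\mu^*$ and add $\varepsilon(-1)^l$ over a long stretch. The energy per site changes by $\varepsilon^2\{\hat G(\pi)-1/196\}+O(\varepsilon^4)$, which is negative for small $\varepsilon$ because $\hat G(\pi)<0.0036$.

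### S4. Proofs of the theorems

To prove a statement with probability tending to one, it suffices to show that it cannot fail along a sequence of outcomes in $\Omega_N$.

**Proof of Theorem 1.** Shrink $O$ to an open interval on which $\beta_I=0$. For small $h>0$, let $t(h)$ be a point nearest to $a$ at which $|\beta_i|=h$. Then $t(h)\to a$ as $h\to0$. By (A3), $|t(h)-a|\ge c\sqrt h$, so (S.1) gives $\beta_i'(t(h))=O(\sqrt h)$.

We add two requirements to $\Omega_N$. First, for a fixed $j\in I$,

$$\max_{l:\,\xi_l\in O}|\tilde\alpha_{jl}|\ge c\delta_N.\tag{S.6}$$

Conditionally on the design, $\tilde\alpha$ is the sum of a vector of i.i.d. $N(0,c'K/N)$ variables and an independent vector. For small $c$, the probability that (S.6) fails is thus at most $(1-K^{-1/2})^{c''K}\to0$.

Second, consider the levels $h=(\mu_1/\mu_2)^k\ge N^{-1}$, for integers $k$ large enough that $t(h)$ is defined. We require that $\tilde\alpha-\alpha^*=o(\delta_N)$ uniformly at the sites within $K^{-1}\log N$ of any of these points $t(h)$. There are $O(\log^2N)$ such coordinates. Their maximum is $O_p\{(K\log\log N/N)^{1/2}\}$, so this requirement also holds with probability tending to one.

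If the theorem were false, there would be a sequence of such outcomes and of minimizers with $\|\hat\beta-\beta\|_2\to0$ and $\hat\beta_I=0$ on $O$. Differentiating (2.1) along the ray through $\hat\alpha$ gives

$$\gamma\tau^{2-\gamma}P(\hat\alpha)=2\hat\alpha^TH(\tilde\alpha-\hat\alpha).$$

The right side is $o(K)$, while $P(\hat\alpha)\ge Km^{-\gamma}\int|\hat\beta_i|^\gamma\ge cK$. Hence $\tau\to0$. On the other hand, (S.6) and Lemma 2 give $\tau\ge c\delta_N$.

Choose one of the above levels $h\in[\mu_1\tau,\mu_2\tau]$, and apply Lemma 3 at $t_N=t(h)$. We have $A_i'=O\{1/(K\sqrt\tau)\}\to0$, and $T=\{i\}\cup I$ by (A5). The limit is a ground state with constant target $\mu e_i$, $\mu_1\le|\mu|\le\mu_2$, and $u_I=0$. This contradicts Lemma 4(c). ∎

**Proof for Scenario 3.** Only Lemma 4(c) needs replacing. The target is now $\mu(e_1+e_2)$, and $\Gamma=\Sigma$. If $u_3=0$, then (S.4) and $\Sigma_{12}=0$ give

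$$2|Q(\boldsymbol\mu,w)|\le(|\mu|/c_0)\{Q(w)+P(w)\}.$$

Hence $u=0$ when $|\mu|<c_0$. Since $Q(\boldsymbol\mu,\phi e_3)=1.2\mu\sum_l\phi_l$, zero is not a ground state when $|\mu|>c_0/1.2$. Take $c_0/1.2<\mu_1<\mu_2<c_0$. ∎

**Proof of Theorem 2.** The error bound follows from Lemmas 1 and 2.

Suppose that, along a sequence, $\hat\beta_j(t_N)\ne0$ at a point $t_N$ inside a zero interval of $\beta_j$. We may assume that $j$ is fixed and $t_N\to a$. In Lemma 3 we have $A_j=A_j'=0$. Thus $j\in T$, its target is zero, and $u_j\ne0$. By Lemma 4(a), some other $i\in T$ has a nonzero target.

Since $K\tau\to0$, every $k\in T$ has $\beta_k(a)=\beta_k'(a)=0$. Hence $a$ is a switch point of $\beta_i$. By (A5), $T=\{i\}\cup I$ and $j\in I$. This contradicts Lemma 4(b). ∎

**Proof of Corollary 1.** If $\theta_J\le1$, then $\theta_J^\gamma R_J^{2-2\gamma}<1$. If $\theta_J>1$, this quantity increases strictly in $\gamma$ and equals one at the stated ratio. Hence $\gamma<\gamma^*$ gives $\bar\eta<1$ at every switch point, and $\gamma>\gamma^*$ gives $\eta\ge\bar\eta>1$ at some switch point. Apply Theorems 2 and 1. ∎

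**Proof of Theorem 3.** (a) At $t_N=a+h\tau^{1/\kappa}$ we have $A_i\to b_0h^\kappa$, and $A_i'\to0$ by (S.1). Lemmas 3 and 5 show that every subsequential limit is the constant $v$. The value $\hat\beta_T(t_N)$ is a convex combination of the coefficients in one window, which proves the convergence. The gap gives the assertion about zero entries.

Before proving (b) and (c), we show that for some fixed $h_0$, all errors counted by FP and FN eventually lie in $(a,a+h_0\tau^{1/\kappa})$. For FN this follows from $\|\hat\beta-\beta\|_\infty\le C\tau$. For FP, a false selection at $t_N\le a$, or with $(t_N-a)/\tau^{1/\kappa}\to\infty$, would yield a nonzero ground state with zero target. Lemma 4(a) excludes this.

(b) The scalar criterion $\Gamma_{ii}(v_i-\mu)^2+|v_i|^\gamma$ has a unique minimizer unless $|\mu|=\mu^*$. That minimizer is zero for $|\mu|<\mu^*$ and nonzero for $|\mu|>\mu^*$.

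Suppose that $v_ie_i+w$ minimizes $W_\mu$, with $0\ne w\in\mathbb R^I$. Put $s=\Gamma_{iI}w/\Gamma_{ii}$. Then

$$\Delta:=W_\mu(v_ie_i+w)-W_\mu(v_ie_i)=w^T\Gamma_{II}w+\sum_j|w_j|^\gamma-2\Gamma_{ii}(\mu-v_i)s\le0,$$

so $s\ne0$. Put $\rho=w^T\Gamma_{II}w/(\Gamma_{ii}s^2)>1$. The condition $\eta\le1$ gives $|\rho s|^\gamma\le\rho\sum_j|w_j|^\gamma$, and hence

$$\Delta\le W_\mu\{(v_i+\rho s)e_i\}-W_\mu(v_ie_i)\le\rho\Delta .$$

Thus $\Delta=0$, and both $v_i$ and $v_i+\rho s$ solve the scalar problem. This forces $|\mu|=\mu^*$.

For every other $\mu$, the minimizer of $W_\mu$ is therefore unique and vanishes on $I$. Part (a) and bounded convergence over $h\in(0,h_0)$ give (b).

(c) The upper bound was shown above. For the lower bound, consider the points $a+h\tau^{1/\kappa}$ with $|b_0|h^\kappa\in[\mu_1,\mu_2]$. There is a fixed $L$ such that, eventually, each of them lies within $L$ knot intervals of a knot interval on which $\hat\beta_I\not\equiv0$. Otherwise, Lemma 3 would produce a ground state excluded by Lemma 4(c).

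A nonzero polynomial is nonzero almost everywhere, and $K\tau^{1/\kappa}\ge K\sqrt\tau\to\infty$. Hence $\mathrm{FP}\ge c\tau^{1/\kappa}$. ∎

**Proof of Theorem 4.** Work on $\Omega_N$, with constants that may depend on $q$. Suppose that $\|\alpha^{(q-1)}-\tilde\alpha\|_\infty\le C\tau$, which holds for $q=1$. Set $\alpha^\circ_{il}=0$ if $\omega_{il}>\tau$, and $\alpha^\circ_{il}=\tilde\alpha_{il}$ otherwise. In the first case, (2.2) shows that some window of $\alpha_i^{(q-1)}$ containing $l$ has mean at most $C\tau$. Hence $\|\alpha^\circ-\tilde\alpha\|_\infty\le C\tau$.

Put $r=H(\alpha^{(q)}-\tilde\alpha)$ and $z=\alpha^{(q)}-\alpha^\circ$. The optimality conditions give $r_{il}\alpha^{(q)}_{il}\le0$ and $2|r_{il}|\le\omega_{il}$, with equality in the latter at nonzero coordinates. In both cases above, $z_{il}r_{il}\le\tau|z_{il}|$. Since $Hz=r+H(\tilde\alpha-\alpha^\circ)$, Lemma 1(b) yields

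$$\|\alpha^{(q)}-\tilde\alpha\|_\infty+\|r\|_\infty\le C\tau.\tag{S.7}$$

This completes the induction and proves the error bound.

If knot interval $g$ meets a zero interval of $\beta_i$, then $M_g(\tilde\alpha_i)\le C\delta_N=o(\tau)$. At the first step, $\omega_{il}/\tau\to\infty$ uniformly over such windows, so (S.7) forces them to be zero. They remain zero in all later iterates and limit points.

Finally, every global minimizer is consistent by Lemmas 1 and 2. Under the hypotheses of Theorem 1, it therefore makes a false selection, which the iterates and their limit points do not. ∎

**Proof of Theorem 5.** Let $\alpha$ be the estimator in question. Put $r=H(\alpha-\tilde\alpha)$ and $z=\alpha-\alpha^*$. By sparsistency, $z_{il}=0$ whenever $\xi_l$ is interior to the zero set of $\beta_i$.

Among the remaining coordinates, at most $C(1+K\tau^{1/(2\nu)})$ have $|\beta_i(\xi_l)|\le\sqrt\tau$. For these we use $|r_{il}|\le C\tau$. For the others, every window containing $l$ has mean at least $c\sqrt\tau$, in the PLSE or in the preceding iterate. The optimality conditions then give $|r_{il}|\le C\tau^{1+(1-\gamma)/2}$.

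From $c\|z\|_2^2\le z^Tr+z^TH(\tilde\alpha-\alpha^*)$ we obtain

$$\frac{\|z\|_2^2}{K}\le C\tau^2\big(K^{-1}+\tau^{1/(2\nu)}+\tau^{1-\gamma}\big)+\frac{C\|\tilde\alpha-\alpha^*\|_2^2}{K}.$$

The first term is $o(N^{-4/5})$. The second is $O_p(K/N+K^{-4})$ by Lemma 1. The stability of B-splines and the $O(K^{-2})$ approximation error of $\alpha^*$ complete the proof. ∎
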